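# A Short Proof of Local Quadratic Convergence of the Extended Newton-type Method for Parametric Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$, $X$, $Y$ be Banach spaces, let $f:P\times X\to Y$ be differentiable in $x$, and let $F:X\rightrightarrows Y$. We study the inclusion

$$0\in f(p,x)+F(x) \tag{1}$$

near a solution $(\bar p,\bar x)$. We assume that $f$ is Lipschitz in $p$, that $D_xf$ is Lipschitz in $x$ and close enough to $D_xf(\bar p,\bar x)$, and that the inverse of the linearization of (1) has a single-valued Lipschitz localization. We give a short proof of Rashid's theorem that every sequence generated by the extended Newton-type method from a point near the solution $s(p)$ converges quadratically to $s(p)$. The only tools are Banach's contraction principle and elementary calculus. The result holds for $p$ in a ball of explicit radius about $\bar p$. The original statement leaves this radius unspecified. An example shows that a bound is necessary and that ours cannot be enlarged by any constant factor.

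**Key-Words:** Parametric generalized equations, Extended Newton-type method, Lipschitz localization, Solution mapping, Quadratic convergence.

**AMS(MOS) Subject Classifications:** 49J53, 47H04, 65J15.

## 1 Introduction

This paper deals with the computation of a point of the solution set

$$S(p):=\{x\in X: 0\in f(p,x)+F(x)\}$$

when $p$ is near a parameter $\bar p$ for which (1) has a solution $\bar x$. Equations, constraint systems and variational inequalities all have the form (1). The Newton steps available at a point $u\in X$ form the set

$$\mathcal D_p(u):=\{d\in X: 0\in f(p,u)+D_xf(p,u)d+F(u+d)\}.$$

Fix $\eta\ge1$. We call $d$ *admissible at $u$* if

$$d\in\mathcal D_p(u)\quad\text{and}\quad \|d\|\le\eta\,\operatorname{dist}(0,\mathcal D_p(u)).$$

The following method was studied by Rashid, Yu, Li and Wu [7] without a parameter, and by Rashid [6] with one.

> **Algorithm 1** (Extended Newton-type method, [6, Algorithm 2])
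>
> Given $x_0\in X$, repeat for $k=0,1,\dots$
>
> Step 1. Terminate if $0\in\mathcal D_p(x_k)$.
>
> Step 2. Otherwise take any $d_k$ admissible at $x_k$ and let $x_{k+1}:=x_k+d_k$.

A terminating sequence is continued by repeating its last term.

Newton's method for generalized equations goes back to Josephy [5], who built on Robinson's strong regularity [8]. Ferreira and Silva [4] also follow this route, using a perturbation lemma to transfer regularity to the linearization at each iterate. Bonnans [1] and Cibulka, Dontchev and Kruger [2, Section 6] derive rates of convergence under weaker regularity conditions, for iterates that are known to exist and to stay near the solution.

The closest earlier argument is that of Dontchev and Rockafellar [3, Theorem 2.1]. They obtain the solution $s(p)$ from an implicit function theorem. They then construct a Newton sequence converging quadratically to it, each iterate being a fixed point of a contraction $\sigma\circ h$ in $X$. Here $\sigma$ is the localized inverse of the linearization at $(\bar p,\bar x)$, and $h$ is affine.

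Rashid [6, Theorem 14] treats every sequence generated by Algorithm 1. His proof combines a set-valued fixed point theorem, perturbation lemmas, an implicit function theorem and an induction on two estimates.

Our purpose is to prove Rashid's theorem from one elementary lemma. We take from [3] the use of the single function $\sigma$ and the form of the quadratic estimate. We compose in the opposite order, however, and work with $h\circ\sigma$ in $Y$. This change of unknown is the one behind Robinson's normal maps [9]. It shortens the argument in three ways.

- The map $h\circ\sigma$ is defined wherever $\sigma$ is, so the neighborhoods attached to $\sigma$ never have to be shrunk.
- The radius of its invariant ball is already the quadratic error bound, so existence of the step and the rate are proved together.
- The same lemma produces $s(p)$, so no implicit function theorem or perturbation theorem is quoted.

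The triangle inequality then shows that only one step is admissible. The idea that a bound on the step excludes remote solutions of the subproblem is familiar; see [1].

One point in the statement of [6, Theorem 14] needs care. Its conclusion is asserted for $p$ in a neighborhood $\mathbb B_{r_{\bar p}}(\bar p)$, with no condition on the size of $r_{\bar p}$. If the radius may be prescribed arbitrarily, the assertion is false (Example 7). We prove it for every radius below an explicit threshold, and the same example shows that the threshold cannot be multiplied by any constant greater than $1$. Apart from this necessary qualification, our hypotheses are weaker than those of [6] and our conclusions are stronger.

Section 2 contains the notation and the lemma. Section 3 proves the convergence theorem, deduces the two convergence results of [6], and gives the example. Section 4 is a summary.

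## 2 Notations and Preliminary results

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r\ge0$. For $G:X\rightrightarrows Y$ we put $G^{-1}(y):=\{x:y\in G(x)\}$.

We use two facts about a function $g$ that is Fréchet differentiable at each point of a convex set $U$. If $\|g'\|\le\chi$ on $U$, then $g$ is $\chi$-Lipschitz on $U$. If $g'$ is $\gamma$-Lipschitz on $U$, then integration along a segment gives

$$\|g(u)+g'(u)(z-u)-g(z)\|\le\tfrac{\gamma}{2}\|u-z\|^2\qquad(u,z\in U). \tag{2}$$

The following notion is called a Lipschitz-like localization in [6, Definition 7].

**Definition 1** *A set-valued mapping $\Gamma$ has a Lipschitz localization $\sigma$ on $V$ relative to $U$, with constant $L>0$, if $\Gamma(y)\cap U=\{\sigma(y)\}$ for every $y\in V$ and the function $\sigma:V\to U$ is $L$-Lipschitz.*

**Lemma 2** *Let $G:X\rightrightarrows Y$, and let $G^{-1}$ have a Lipschitz localization $\sigma$ on $V$ relative to $U$ with constant $L$. Let $h:U\to Y$ be $\chi$-Lipschitz, where $L\chi<1$, and put $M:=L/(1-L\chi)$. Then the problem*

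$$x\in U,\qquad h(x)\in G(x)\cap V \tag{3}$$

*has at most one solution. If $\mathbb B_{r/L}(y)\subseteq V$ and $M\|h(\sigma(y))-y\|\le r$, then it has a solution $x$, and*

$$\|x-\sigma(y)\|\le L\|h(x)-y\|\le r .$$

**Proof:** A solution of (3) satisfies $x=\sigma(h(x))$. Two solutions therefore satisfy $\|x-x'\|\le L\chi\|x-x'\|$, and so coincide.

The map $h\circ\sigma$ is $L\chi$-Lipschitz on $V$. It sends $\mathbb B_{r/L}(y)$ into itself, since for $w$ in this ball

$$\|h(\sigma(w))-y\|\le\chi r+r/M=r/L .$$

By Banach's contraction principle it has a fixed point $w$ in the ball. The point $x:=\sigma(w)$ satisfies $h(x)=w\in G(x)\cap V$ and $\|x-\sigma(y)\|\le L\|w-y\|\le r$. ∎

## 3 Convergence analysis of the Extended Newton-type method

Let $f$ be Fréchet differentiable in $x$. Fix balls of positive radii

$$Q:=\mathbb B_{r_{\bar p}}(\bar p),\qquad U:=\mathbb B_{r_{\bar x}}(\bar x),\qquad V:=\mathbb B_{r_{\bar y}}(\bar y)$$

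in $P$, $X$ and $Y$. With $A:=D_xf(\bar p,\bar x)$, define

$$G(x):=f(\bar p,\bar x)+A(x-\bar x)+F(x),\qquad g_p(x):=f(\bar p,\bar x)+A(x-\bar x)-f(p,x).$$

Thus $x\in S(p)$ if and only if $g_p(x)\in G(x)$. We use the following assumptions, in which $L,\lambda,\chi,\gamma$ are positive constants.

**(A1)** $\bar x\in S(\bar p)$, and $G^{-1}$ has a Lipschitz localization $\sigma$ on $V$ relative to $U$ with constant $L$.

**(A2)** For all $p,p'\in Q$ and $x,x'\in U$,

$$\begin{aligned}
\|f(p,x)-f(p',x)\|&\le\lambda\|p-p'\|,\\
\|D_xf(p,x)-A\|&\le\chi,\\
\|D_xf(p,x)-D_xf(p,x')\|&\le\gamma\|x-x'\|.
\end{aligned}$$

**(A3)** $L\chi<1$ and $\|\bar y\|<r_{\bar y}$.

For $p\in Q$, (A2) says that $g_p'=A-D_xf(p,\cdot)$ is bounded by $\chi$ and is $\gamma$-Lipschitz on $U$. Hence $g_p$ is $\chi$-Lipschitz on $U$ and satisfies (2). We set

$$M:=\frac{L}{1-L\chi},\qquad a:=\min\{r_{\bar x},\,L(r_{\bar y}-\|\bar y\|)\}>0,$$

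so that $\mathbb B_a(\bar x)\subseteq U$ and $\mathbb B_{a/L}(0)\subseteq V$.

We first analyze a single step.

**Lemma 3** *Assume (A1)–(A3) and $\eta\ge1$. Let $p\in Q$, $z\in S(p)$ and $t>0$ satisfy*

$$\mathbb B_t(z)\subseteq U,\qquad \mathbb B_{t/L}(g_p(z))\subseteq V. \tag{4}$$

*If $e:=\|u-z\|\le\min\{t/(3\eta),\,1/(M\gamma)\}$, then exactly one $d$ is admissible at $u$, and*

$$\|u+d-z\|\le\tfrac12M\gamma e^2\le\tfrac12e. \tag{5}$$

**Proof:** Let $h(x):=g_p(u)+g_p'(u)(x-u)$. This function is $\chi$-Lipschitz, and

$$d\in\mathcal D_p(u)\iff h(u+d)\in G(u+d).$$

Put $y:=g_p(z)$, so that $\sigma(y)=z$. By (2), $\|h(z)-y\|\le\gamma e^2/2$. Thus Lemma 2 applies with $r:=M\gamma e^2/2\le e/2\le t$, and gives a solution $v$ of (3) with $\|v-z\|\le r$. The step $d^*:=v-u$ belongs to $\mathcal D_p(u)$, satisfies (5), and has norm at most $2e$.

Now let $d\in\mathcal D_p(u)$ with $\|d\|\le\eta\|d^*\|$. Then $e+\|d\|\le3\eta e\le t$, whence

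$$\|u+d-z\|\le t,\qquad \|h(u+d)-y\|\le\|g_p(u)-g_p(z)\|+\chi\|d\|\le\chi t\le t/L .$$

By (4), $u+d$ solves (3), so $d=d^*$ by uniqueness. Every other element of $\mathcal D_p(u)$ therefore has norm greater than $\eta\|d^*\|$. Hence $\operatorname{dist}(0,\mathcal D_p(u))=\|d^*\|$, and $d^*$ is the only admissible step. ∎

A second application of Lemma 2 gives the main result.

**Theorem 4** *Assume (A1)–(A3) and $\eta\ge1$. Let $0<\rho\le r_{\bar p}$ satisfy*

$$M\lambda\rho<a, \tag{6}$$

*and put*

$$\hat\delta:=\min\Big\{\frac{a-M\lambda\rho}{3\eta},\ \frac1{M\gamma}\Big\}.$$

(i) *The mapping $S$ has a Lipschitz localization $s$ on $\mathbb B_\rho(\bar p)$ relative to $\mathbb B_a(\bar x)$ with constant $M\lambda$.*

(ii) *For every $p\in\mathbb B_\rho(\bar p)$ and $x_0\in\mathbb B_{\hat\delta}(s(p))$, Algorithm 1 generates exactly one sequence. It can terminate only at $s(p)$, and it converges quadratically to $s(p)$: for all $k\ge0$,*

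$$\|x_{k+1}-s(p)\|\le\frac{M\gamma}{2}\|x_k-s(p)\|^2,\qquad \|x_k-s(p)\|\le2^{\,1-2^k}\hat\delta. \tag{7}$$

**Proof:** (i) Let $p\in\mathbb B_\rho(\bar p)$. We have $\sigma(0)=\bar x$ and $\|g_p(\bar x)\|\le\lambda\rho$. Lemma 2, with $h=g_p$, $y=0$ and $r=M\lambda\rho$, gives a point $s(p)\in S(p)$ such that

$$\|s(p)-\bar x\|\le L\|g_p(s(p))\|\le M\lambda\rho. \tag{8}$$

Any $x\in S(p)\cap\mathbb B_a(\bar x)$ has $\|g_p(x)\|\le\lambda\rho+\chi a\le a/M+\chi a=a/L$. It therefore solves (3) with $h=g_p$, and equals $s(p)$. Finally, $s(p)=\sigma(g_p(s(p)))$ implies

$$\|s(p)-s(p')\|\le L\chi\|s(p)-s(p')\|+L\lambda\|p-p'\|,$$

so $s$ is $M\lambda$-Lipschitz.

(ii) By (8), condition (4) holds with $z=s(p)$ and $t=a-M\lambda\rho$. By Lemma 3, each point of $\mathbb B_{\hat\delta}(s(p))$ has exactly one admissible step, and this step leads back into the ball. If the algorithm terminates, that step is $0$, and (5) gives $e\le e/2$, so the iterate is $s(p)$. The first estimate in (7) is (5). The second follows by iterating the first, since $M\gamma\hat\delta\le1$. ∎

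We now check that this contains [6, Theorem 14]. In that paper $G$ is denoted by $G_{\bar p,\bar x}$, and continuity of $D_xf$ "with constant $\chi$" means the second inequality of (A2); see [6, (17)].

**Corollary 5** ([6, Theorem 14], with the parameter radius specified) *Let $\eta>1$, and let $\kappa,\mu>0$ satisfy*

$$\bar r:=\min\{r_{\bar y}-\mu r_{\bar x},\ r_{\bar x}(1-\kappa\mu)/\kappa\}>0 .$$

*Assume (A1) with $L=\kappa/(1-\kappa\mu)$, assume (A2), and let $\delta>0$ satisfy*

(a) $\delta\le\min\big\{\frac{r_{\bar x}}2,\ \frac{4r_{\bar y}}{9(\mu+3\gamma)},\ 1,\ 2\kappa\bar r\big\}$,

(b) $3\eta\kappa(19\mu+3\gamma)\delta\le2\big(1-\kappa(\chi+\mu)\big)$,

(c) $\|\bar y\|<(\mu+3\gamma)\delta^2/4$.

*Then the conclusions of Theorem 4 hold with $M=\kappa/(1-\kappa(\chi+\mu))$, for every $\rho\in(0,r_{\bar p}]$ satisfying (6). In particular, they hold on all of $Q$ if $r_{\bar p}<a/(M\lambda)$.*

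**Proof:** Only (A3) needs checking. By (b), $\kappa(\chi+\mu)<1$, which is $L\chi<1$. By (c) and (a), $\|\bar y\|<(\mu+3\gamma)\delta/4\le r_{\bar y}/9$. ∎

In [6] it is also assumed that $F$ has closed graph and that $\operatorname{dist}(\bar y,f(p,x)+F(x))\to0$ as $(p,x)\to(\bar p,\bar x)$. Neither condition is needed here. A further standing assumption of [6, Section 3] is that $S$ has a Lipschitz localization on $Q$ relative to $U$. Since $\mathbb B_a(\bar x)\subseteq U$, that localization agrees with our $s$ on $\mathbb B_\rho(\bar p)$, so the limits in the two statements are the same.

The local result [6, Corollary 15] follows as well.

**Corollary 6** *Let $\eta\ge1$ and $\bar x\in S(\bar p)$. Suppose that $D_xf$ is continuous at $(\bar p,\bar x)$, that the first and third inequalities of (A2) hold near $(\bar p,\bar x)$, and that $G^{-1}$ has a Lipschitz localization on a neighborhood of $0$ relative to a neighborhood of $\bar x$. Then (i) and (ii) of Theorem 4 hold for some positive $M$, $a$, $\rho$ and $\hat\delta$.*

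**Proof:** Let $\sigma$ be the localization and $L$ its constant, and take $\bar y=0$. Choose $Q$ and $U$ inside the given neighborhoods, so small that (A2) holds with $\chi=1/(2L)$. Then choose $V$ inside the domain of $\sigma$ with $Lr_{\bar y}\le r_{\bar x}$. As $\sigma(0)=\bar x$, we have $\sigma(V)\subseteq U$. Thus (A1)–(A3) hold and Theorem 4 applies. ∎

It remains to show that the bound (6) cannot be omitted, even under all the assumptions of [6].

**Example 7** Fix $\eta>1$ and a small $\varepsilon>0$. Let $P=X=Y=\mathbb R$. Choose a $C^1$ function $\varphi$ with $0\le\varphi'\le1$ such that $\varphi(x)=x$ for $x\le\frac12$ and $\varphi$ is constant on $[\frac12+\varepsilon,\infty)$. Put

$$f(p,x):=\varepsilon(x-p)^3-\varphi(p),\qquad F(x):=\{\varphi(x)\},$$

$$\bar p=\bar x=\bar y=0,\qquad r_{\bar p}=\tfrac12+2\varepsilon,\qquad r_{\bar x}=2,\qquad r_{\bar y}=\tfrac12 .$$

The function $f(p,\cdot)+\varphi$ is strictly increasing and vanishes at $p$. Hence $S(p)=\{p\}$, and $s(p)=p$ is a Lipschitz localization of $S$ on all of $Q$ relative to $U$.

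Here $G=F$, and $\varphi(x)>\frac12$ for $x>\frac12$, so $\sigma(y)=y$ on $V$. Thus (A1) holds with $L=\kappa/(1-\kappa\mu)$ for $\kappa=1$ and $\mu=\varepsilon$. Since $|x-p|\le3$ on $Q\times U$, (A2) holds with

$$\lambda=1+27\varepsilon,\qquad\chi=27\varepsilon,\qquad\gamma=18\varepsilon .$$

We have $\bar r=\frac12-2\varepsilon$, and (a)–(c) hold with $\delta=\frac34$ once $\varepsilon$ is small. The smoothness, closed graph and limit conditions of [6] hold because $f$ and $\varphi$ are $C^1$.

Now take $p\in[\frac12+\varepsilon,\frac12+2\varepsilon]\subseteq Q$ and $u>p$. The Newton subproblem at $u$ is

$$\varepsilon(u-p)^3+3\varepsilon(u-p)^2d+\varphi(u+d)-\varphi(p)=0 .$$

Its left side is strictly increasing in $d$ and vanishes at $d=-(u-p)/3$. For every $x_0>p$, however close to $p$, Algorithm 1 therefore gives

$$x_k-s(p)=(2/3)^k\,(x_0-s(p)).$$

The convergence is only linear. Moreover,

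$$\frac{M\lambda r_{\bar p}}{a}=\frac{(1+27\varepsilon)(1+4\varepsilon)(1-\varepsilon)}{1-28\varepsilon}\longrightarrow1\qquad(\varepsilon\to0).$$

So for every $c>1$, quadratic convergence can fail if (6) is relaxed to $M\lambda\rho<ca$.

## 4 Concluding Remarks

Under (A1)–(A3), and for parameter radii satisfying (6), the convergence theorem for the extended Newton-type method follows from two uses of Lemma 2. Applied to $g_p$, the lemma gives the solution $s(p)$. Applied to a tangent of $g_p$, it gives the Newton step together with its quadratic error bound. The argument also covers $\eta=1$, shows that the generated sequence is unique, and provides an explicit radius $\hat\delta$ independent of $p$.

Beyond the range (6), Lemma 3 still gives local quadratic convergence to any $z\in S(p)$, $p\in Q$, for which $(z,g_p(z))$ is interior to $U\times V$. Example 7 shows that quadratic convergence can fail otherwise.
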